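# BOUNDED ITERATES IMPLY OPTIMAL RATES IN SMOOTH CONVEX-CONCAVE MINIMAX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Convergence rates in minimax optimization are usually proved one method at a time, through a Lyapunov potential that is often found by computer. We show that the rates are already forced by a qualitative property. Consider any first-order method whose coefficients are chosen in advance, with simultaneous or alternating updates and with no restriction on their size or sign. If its iterates stay bounded on every smooth convex-concave problem, then after an arbitrarily small reduction of the stepsize, a fixed average of its first $T$ iterates has duality gap $O(1/S_T)$. Here $S_T$ is the distance the method travels on a linear function of unit slope. The bound is tight for every such method, and for constant stepsizes it is the optimal rate $O(1/T)$. We further prove that every fixed-coefficient method that converges on convex-concave problems, at whatever speed, attains the optimal complexity $O(\kappa\log(1/\epsilon))$ on strongly-convex-strongly-concave problems under the same reduction. The proofs convert a slowly converging run into a smooth convex-concave problem on which the method moves far from a saddle point.

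## 1 INTRODUCTION

We study the minimax problem

$$\min_x\max_y\ f(x,y)\tag{1}$$

for smooth convex-concave $f$. Gradient descent-ascent can diverge on such problems, and many modifications prevent this. Among them are extragradient (Korpelevich, 1976), optimistic gradient (Popov, 1980), and alternating gradient descent-ascent with negative momentum (AltGDA-NeMo; Gidel et al., 2019),

$$\begin{aligned}x_{k+1}&=x_k-\eta\nabla_xf(x_k,y_k)+\beta(x_k-x_{k-1}),\\ y_{k+1}&=y_k+\eta\nabla_yf(x_{k+1},y_k)+\beta(y_k-y_{k-1}).\end{aligned}\tag{2}$$

Each of these was designed to restore convergence. Each was later found to have optimal complexity on strongly-convex-strongly-concave problems as well. For (2), Shugart et al. (2026) proved both properties at one pair $(\eta,\beta)$, and Anonymous (2027) extended them to $0<\eta L\le-\beta\le\frac12$. The latter work obtains its linear rate from its convex-concave certificate, by checking a sufficient condition with a second semidefinite program (SDP).

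That conversion is our starting point. Could a method converge on all convex-concave problems and still be suboptimal? Could the optimal rate be lost at stepsizes where the method converges but no certificate is available? We answer both questions in the negative for fixed-coefficient methods, apart from the boundary stepsize itself. Our contributions are the following.

- For every method with predetermined, possibly time-varying coefficients, bounded iterates imply a duality gap of order $1/S_T$ at a fixed average. A matching lower bound shows that this one-dimensional quantity determines the worst-case rate of the best average.
- For every fixed-coefficient method, convergence on convex-concave problems implies the optimal linear rate on strongly-convex-strongly-concave problems. This concerns the last iterate and needs no averaging, restarting, or knowledge of the strong convexity parameter.
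- For each momentum parameter, AltGDA-NeMo has a single critical stepsize. Both optimal rates hold below it, and some run is unbounded above it.

## 2 Related Works

**Rates of individual methods.** The $O(1/T)$ gap of extragradient is due to Nemirovski (2004). Optimal linear rates are known for extragradient and optimistic gradient (see Mokhtari et al., 2020), for alternating extrapolation (Lee et al., 2024), and for (2). Simultaneous negative momentum diverges on bilinear problems and is suboptimal (Zhang & Wang, 2021). Matching oracle lower bounds appear in Yoon & Ryu (2021) and Zhang et al. (2022).

**Transfer between problem classes.** The closest result to ours is Proposition 6.1 of Anonymous (2027), which requires a Lyapunov certificate and one further matrix inequality. Xue & Bailey (2026) transfer guarantees from scalar games to network zero-sum games. In spirit, our results resemble the theorem of Lax & Richtmyer (1956) that stable and consistent linear difference schemes converge. We know of no earlier result that derives optimal minimax rates from boundedness.

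**Construction of hard instances.** Interpolation conditions are known for nonsmooth convex-concave functions, but the usual inequalities for the smooth class are only necessary (Krivchenko et al., 2026a;b). We therefore build our function explicitly. It uses the perspective transform, in the manner of the homogeneous embedding of Andersen & Ye (1999). Combining runs to obtain a convex set of outcomes is familiar from the S-procedure (Megretski & Treil, 1993). Passing from square summability to exponential decay goes back to Datko (1970). Our lower bound adapts the Huber example of Drori & Teboulle (2014).

## 3 Preliminaries

### 3.1 Notations

Points are written $z=(x,y)\in\mathcal H\times\mathcal K$, where $\mathcal H$ and $\mathcal K$ are real Hilbert spaces. A *state* is a list $s=(z^{(1)},\dots,z^{(m)})$ of points. We set $\|s-z\|^2=\frac1m\sum_i\|z^{(i)}-z\|^2$ and $\|s\|=\|s-0\|$. The all-ones vector is $\mathbf 1$, and $t_+=\max\{t,0\}$.

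### 3.2 Problem setting

A function is *$L$-smooth* if its gradient is $L$-Lipschitz. Let $\mathcal F_L$ be the class of $L$-smooth convex-concave (C-C) functions, on any pair of Hilbert spaces, that have a saddle point $z_*=(x_*,y_*)$. We call $f$ *$\mu$-SC-SC* if it is $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$, and we write $\kappa=L/\mu$.

**Definition 1 (Linear method).** From a starting state $s_0=(z^{(1)},\dots,z^{(m)})$, a linear method generates *queries* $z_1,z_2,\dots$ by

$$x_q=\sum_ic_{qi}x^{(i)}-\sum_{j<q}a_{qj}\nabla_xf(z_j),\qquad y_q=\sum_ic'_{qi}y^{(i)}+\sum_{j<q}b_{qj}\nabla_yf(z_j).\tag{3}$$

The coefficients are real numbers independent of $f$, with $\sum_ic_{qi}=\sum_ic'_{qi}=1$. The *reach* of the method is

$$S_T=\min\Big\{\max_{q\le T}\sum_ja_{qj},\ \max_{q\le T}\sum_jb_{qj}\Big\}.$$

Thus $S_T$ is how far the slower player travels on a unit slope. Momentum, extrapolation, anchoring, alternation, and stepsize schedules all fit (3). Taking $m=1$ restricts attention to a method's usual initialization.

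**Definition 2 (Boundedness).** A linear method is *$\Lambda$-bounded* if its queries form a bounded sequence for every $f\in\mathcal F_\Lambda$ and every $s_0$. Its *growth factor* $\Gamma_T(\Lambda)$ is the least $\Gamma\ge1$ such that

$$\max_{q\le T}\|z_q-z_*\|\le\Gamma\|s_0-z_*\|$$

for all $f\in\mathcal F_\Lambda$, all saddle points $z_*$, and all $s_0$.

Restricting $f$ to the closed spans of the vectors in a run shows that boundedness can be tested on $\ell^2\times\ell^2$, and that $\Gamma_T$ is determined by finite-dimensional problems. If a method is $L$-bounded, multiplying all $a_{qj},b_{qj}$ by $t\in(0,1)$ makes it $(L/t)$-bounded; compare Proposition 6.2 of Anonymous (2027). Assuming $\Lambda>L$ below therefore costs an arbitrarily small reduction of the stepsize.

**Definition 3 (Fixed-coefficient method).** Such a method has a state $s_k=(\xi_k,\theta_k)\in\mathcal H^m\times\mathcal K^m$ and makes $n$ queries $z_k^1,\dots,z_k^n$ in round $k$. With $g_k=(\nabla_xf(z_k^i))_i$ and $g'_k=(\nabla_yf(z_k^i))_i$,

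$$\begin{aligned}(x_k^i)_i&=U\xi_k-Vg_k,&\xi_{k+1}&=A\xi_k-Bg_k,\\ (y_k^i)_i&=U'\theta_k+V'g'_k,&\theta_{k+1}&=A'\theta_k+B'g'_k.\end{aligned}$$

The matrices $V,V'$ are strictly lower triangular, and the rows of $A,A',U,U'$ sum to one. We require that the method comes to rest when $f=0$, that is, $A^k\to\mathbf 1\pi^\top$ and $A'^k\to\mathbf 1\pi'^\top$ for some vectors $\pi,\pi'$. Its *effective stepsizes* are $\eta_x=\pi^\top B\mathbf 1$ and $\eta_y=\pi'^\top B'\mathbf 1$. We put $G_k^2=\sum_i\|\nabla f(z_k^i)\|^2$.

A fixed-coefficient method is a linear method. The coefficient sums in round $k$ are $k\eta_x+O(1)$ and $k\eta_y+O(1)$, so $S_T=\Theta(T)$ when both effective stepsizes are positive. For $|\beta|<1$, method (2) is an example with $m=n=2$ and $\eta_x=\eta_y=\eta/(1-\beta)$.

## 4 Main Convergence Results

Throughout, $0<L<\Lambda$.

**Theorem 4.1.** *Consider any linear method and any $T$ with $S_T>0$. There are probability vectors $\lambda,\lambda'\in\mathbb R^T$, independent of the objective and the starting state, with the following property. For every $f\in\mathcal F_L$, saddle point $z_*$, and starting state $s_0$, the averages $\bar x=\sum_q\lambda'_qx_q$ and $\bar y=\sum_q\lambda_qy_q$ satisfy*

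$$f(\bar x,y)-f(x,\bar y)\le\frac{C_0\,\Gamma_T(\Lambda)^4}{S_T}\Big(\|s_0-z_*\|^2+\|z-z_*\|^2\Big)\quad\text{for all }z=(x,y),\tag{4}$$

*where $C_0$ depends only on $\Lambda/L$. If the method is $\Lambda$-bounded, then $\sup_T\Gamma_T(\Lambda)<\infty$, so the rate is $O(1/S_T)$.*

**Theorem 4.2.** *Consider a $\Lambda$-bounded fixed-coefficient method that satisfies one of the following.*

*(a) $\liminf_kG_k=0$ for every $f\in\mathcal F_\Lambda$ and every $s_0$.*

*(b) Its effective stepsizes are positive, and either $n=1$, or $n=2$ with queries of the form $(x_k,y_k)$ and $(x_{k+1},y_k)$.*

*Then there are $C,c>0$, depending only on the method, $L$, and $\Lambda$, such that for every $\mu\in(0,L]$, every $L$-smooth $\mu$-SC-SC function, and every $s_0$,*

$$\|s_k-z_*\|\le Ce^{-ck/\kappa}\|s_0-z_*\|\qquad\text{for all }k\ge0.\tag{5}$$

Under (a), the hypothesis only asks that each individual run be bounded and have gradients tending to zero along a subsequence. The resulting complexity $O(\kappa\log(1/\epsilon))$ cannot be improved by any first-order method (Zhang et al., 2022). The dependence on $S_T$ in (4) is tight for each method separately.

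**Theorem 4.3.** *For every linear method, $T\ge1$, and $R>0$, there are $f\in\mathcal F_L$ on $\mathbb R\times\mathbb R$, a saddle point $z_*$, and a state with $\|s_0-z_*\|=R$ such that all convex combinations $\bar x,\bar y$ of the first $T$ queries satisfy*

$$f(\bar x,y_*)-f(x_*,\bar y)\ge\frac{R^2}{4S_T+4/L}.$$

Standard restarting and regularization extend optimality to time-varying methods and to the gradient norm.

**Corollary 4.4.** *Consider any $\Lambda$-bounded linear method with $S_T=\Omega(T)$. When restarted from the averages of Theorem 4.1, it solves $L$-smooth $\mu$-SC-SC problems in $O(\kappa\log(1/\epsilon))$ queries. With recursive regularization, it finds a point with $\|\nabla f\|^2=O(L^2\|z_0-z_*\|^2/T^2)$ in $T$ queries, for every $f\in\mathcal F_L$ and initial point $z_0$.*

Finally, let $\eta_*(\beta)$ be the supremum of the stepsizes $\eta\ge0$ for which (2) is $L$-bounded, with $(x_{-1},y_{-1})$ and $(x_0,y_0)$ arbitrary.

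**Corollary 4.5.** *Let $\beta\in(-1,0)$. If $0<\eta<\eta_*(\beta)$, then AltGDA-NeMo satisfies (4) with rate $O(1/T)$, and it satisfies (5). If $\eta>\eta_*(\beta)$, then it has an unbounded run on $\mathcal F_L$, and (5) fails for every choice of $C,c$.*

The potential of Anonymous (2027) shows that $\eta_*(\beta)\ge|\beta|/L$ for $\beta\ge-\frac12$.

## 5 Lifting Approach for Convergence Proofs

The idea is easiest to see in nonsmooth convex minimization. Suppose that $f(x_q)\ge\delta$ for all $q\le T$, while $\min f=0$. Add a scalar variable $w$ and consider $\max\{f(x)-\sigma w,\,0\}$. The method sees the same gradients in $x$ and a constant slope in $w$ until $w$ reaches $\delta/\sigma$. For $\sigma=\sqrt{\delta/S_T}$ it travels a distance $\sqrt{\delta S_T}$, although $w=0$ was already optimal. A bound on the iterates thus forces $\delta=O(1/S_T)$.

A pointwise maximum destroys both smoothness and concavity in $y$, so (1) needs a different construction. For $u\in\mathcal H$, define

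$$P_u(z)=\langle\nabla_xf(z),x-u\rangle-f(z)+f(z_*).$$

Convexity in $x$ gives the first inequality below. The second holds when $f$ is $\mu$-SC-SC with $\mu\ge0$, by strong convexity of $f(\cdot,y)$ and strong concavity of $f(x_*,\cdot)$:

$$P_u(z)\ge f(z_*)-f(u,y),\qquad P_{x_*}(z)\ge\tfrac\mu2\|z-z_*\|^2.\tag{6}$$

**Proposition 5.1.** *There is $\varepsilon\in(0,\frac12]$, depending only on $\Lambda/L$, such that every linear method with $S_T>0$ satisfies*

$$\min_{q\le T}P_u(z_q)\le K_T\big(\|s_0-z_*\|^2+\|u-x_*\|^2\big),\qquad K_T:=\frac{18\,\Gamma_T(\Lambda)^4}{\varepsilon^2S_T},$$

*for all $f\in\mathcal F_L$, saddle points $z_*$, states $s_0$, and $u\in\mathcal H$.*

We describe the construction in the normalized situation

$$f\in\mathcal F_1,\qquad u=0,\qquad y_*=0,\qquad\|x_*\|\le1,\qquad f(z_*)=0.\tag{7}$$

Let $\varepsilon\in(0,\frac12]$, $\delta\in(0,2]$, and $W\ge1$. Put

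$$f_1(x,y)=f(x,y)+\tfrac\varepsilon2(\|x\|-1)_+^2-\tfrac\varepsilon2(\|y\|-1)_+^2.$$

Let $p(t)$ equal $t$ for $t\le1$, $t-\frac12(t-1)^2$ for $1\le t\le2$, and $\frac32$ for $t\ge2$. Then $p$ is concave, $0\le p'\le1$, and $p'$ is $1$-Lipschitz.

We give the minimizing player an extra scalar $h$ and the maximizing player an extra scalar $w$. For $Z=(x,h;y,w)$, $\tau\in[0,1]$, and $r=1-\varepsilon^2\tau$, define

$$\Phi(Z,\tau)=r\,f_1\!\Big(\frac xr,y\Big)+\varepsilon\Big(\frac{\tau^2}2-\tau p(h)+\frac{h^2}2\Big)+\varepsilon^2\delta(1-\tau)\,p\Big(\frac wW\Big),\qquad\tilde f(Z)=\min_{\tau\in[0,1]}\Phi(Z,\tau).\tag{8}$$

The last term creates the slope in $w$, which vanishes at $\tau=1$. The first term holds $\tau$ at zero wherever $P_0\ge\delta$, so the method does not see the modification. The middle term makes the minimizing $\tau$ vary gradually, which preserves smoothness.

**Lemma 5.2.** *There is an absolute constant $C_1$ such that the following hold under (7).*

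*(i) $\tilde f$ is convex in $(x,h)$, concave in $(y,w)$, and $(1+C_1\varepsilon)$-smooth.*

*(ii) $Z_*=((1-\varepsilon^2)x_*,1;0,0)$ is a saddle point of $\tilde f$.*

*(iii) If $\|x\|\le1$, $\|y\|\le1$, $P_0(z)\ge\delta$, and $w\le W$, then*

$$\nabla\tilde f(x,0;y,w)=\big(\nabla_xf(z),\,0;\ \nabla_yf(z),\,\varepsilon^2\delta/W\big).$$

The lemma is proved in Section A.

*Proof of Proposition 5.1.* Write $\Gamma=\Gamma_T(\Lambda)$ and $D=\Gamma\|s_0-z_*\|+\|u-x_*\|$. Since $D^2\le2\Gamma^2(\|s_0-z_*\|^2+\|u-x_*\|^2)$, it is enough to prove

$$\delta:=\min_{q\le T}P_u(z_q)\le\frac{9\Gamma^2D^2}{\varepsilon^2S_T}.\tag{9}$$

If $D=0$, every query equals $z_*$ and (9) is trivial. Otherwise we normalize. Dividing $f$ by $L$ and multiplying $a_{qj},b_{qj}$ by $L$ makes $L=1$. The recursion (3) commutes with translations and with the rescaling $f\mapsto D^{-2}f(D\,\cdot)$. We may therefore assume (7) and $D=1$.

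For $q\le T$ we then have $\|x_q\|,\|y_q\|,\|z_q-z_*\|\le1$, and smoothness gives $\delta\le2$. We may assume $\delta>0$. Set

$$\varepsilon=\min\{\tfrac12,(\Lambda-1)/C_1\},\qquad S=\max_{q\le T}\sum_jb_{qj}\ge S_T,\qquad W=\sqrt{\varepsilon^2\delta S}.$$

If $W<1$, then (9) holds. Otherwise Lemma 5.2 gives $\tilde f\in\mathcal F_\Lambda$.

Run the method on $\tilde f$ from the starting points $(x^{(i)},0;y^{(i)},0)$. By (iii) and induction on $q$, its first $T$ queries are $(x_q,0;y_q,w_q)$, where

$$w_q=\frac{\varepsilon^2\delta}W\sum_jb_{qj}\le W.$$

Equality holds for some $q$, and that query is at distance at least $W$ from $Z_*$. The starting state is within $\|s_0-z_*\|+\varepsilon^2\|x_*\|+1\le3$ of $Z_*$. Hence $W\le3\Gamma$, which implies (9). □

## 6 Direct Sum Techniques

Suppose that $f_j\in\mathcal F_\Lambda$ satisfy $f_j(0)=0$ and $\nabla f_j(0)=0$. Their direct sum $(z^j)_j\mapsto\sum_jf_j(z^j)$ also belongs to $\mathcal F_\Lambda$. This includes countable sums, since $|f_j(z)|\le\frac\Lambda2\|z\|^2$. A linear method acts on each summand separately. We use this in three ways, with proofs in Section B.

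### 6.1 From individual runs to uniform bounds

**Proposition 6.1.** *(i) Every $\Lambda$-bounded linear method has $\sup_T\Gamma_T(\Lambda)<\infty$.*

*(ii) Under condition (a) of Theorem 4.2, there is a sequence $\omega_T\to0$ such that $\min_{k\le T}G_k\le\omega_T\|s_0-z_*\|$ for all runs on $\mathcal F_\Lambda$.*

### 6.2 Choosing the weights in advance

The good query in Proposition 5.1 depends on $f$, $s_0$, and $u$. A single average works for all of them.

**Proposition 6.2.** *There is a probability vector $\lambda\in\mathbb R^T$ such that, for all $f\in\mathcal F_L$, $z_*$, $s_0$, and $u$,*

$$\sum_q\lambda_qP_u(z_q)\le K_T\big(\|s_0-z_*\|^2+\|u-x_*\|^2\big).$$

### 6.3 From one query to a window of rounds

For a fixed-coefficient method, a run shifted in time is again a run. We can therefore sum a run with its own shifts.

**Proposition 6.3.** *Consider a $\Lambda$-bounded fixed-coefficient method with positive effective stepsizes. There are constants $C,\Gamma',T_0$ such that every run on $\mathcal F_L$ with $z_*=0$ has the following properties for $T\ge T_0$. All sums are over $T\le t<2T$.*

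*(i) $\|s_l\|\le\Gamma'\|s_k\|$ whenever $l\ge k$.*

*(ii) For every $i$, $\ \sum\|s_t\|^2\le C\big(\|s_0\|^2+\sum\|z_t^i\|^2+\sum G_t^2\big)$.*

*(iii) For some $i$, $\ \sum P_{x_*}(z_t^i)\le C\|s_0\|^2$.*

*(iv) Under condition (a), $\ \sum G_t^2\le CT\omega_T^2\|s_0\|^2$.*

## 7 Conclusion

For methods with predetermined coefficients on smooth unconstrained convex-concave problems, bounded iterates determine the order of the averaged duality gap. For fixed-coefficient methods, convergence also forces the optimal linear rate. Proving boundedness or convergence is thus the only method-specific task needed to establish these orders.

The results have limits. They make no claim at the critical stepsize itself, and they give no last-iterate rate in the C-C case. The constants in (5) and the fixed weights in (4) are not explicit in general, although Section C.1 shows how to compute suitable weights from a run. Lyapunov certificates remain useful for establishing boundedness and for obtaining numerical constants.

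## A Further Details on the Lifted Function

We prove Lemma 5.2. In this section $C$ denotes absolute constants. Note that $r\in[\frac34,1]$ and $\varepsilon^2\delta\le\varepsilon$.

**Convex-concavity.** Half the squared distance to a ball is convex and $1$-smooth. Hence $f_1$ is C-C and $(1+\varepsilon)$-smooth. It agrees with $f$, in value and gradient, where $\|x\|,\|y\|\le1$.

Fix $(y,w)$. The first term of $\Phi$ is the perspective of a convex function, so it is convex in $(x,\tau)$. The third term is affine in $\tau$. For the second, write $p$ as the infimum of its tangent lines $h\mapsto ah+b$, whose slopes satisfy $a\in[0,1]$. As $\tau\ge0$, the bracket is the supremum of the convex functions $\frac12\tau^2-a\tau h-b\tau+\frac12h^2$. So $\Phi$ is convex in $(x,h,\tau)$, and its partial minimum $\tilde f$ is convex in $(x,h)$.

For fixed $(x,h,\tau)$, the function $\Phi$ is concave in $(y,w)$, because $\delta(1-\tau)\ge0$. A minimum of concave functions is concave.

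**Derivatives.** Let $\zeta=(x/r,y)$ and $Q(z)=\langle\nabla_xf_1(z),x\rangle-f_1(z)$. Then

$$\nabla_Z\Phi=\Big(\nabla_xf_1(\zeta),\ \varepsilon(h-\tau p'(h));\ \ r\nabla_yf_1(\zeta),\ \frac{\varepsilon^2\delta}W(1-\tau)p'\Big(\frac wW\Big)\Big),\tag{10}$$

$$\partial_\tau\Phi=\varepsilon^2Q(\zeta)+\varepsilon(\tau-p(h))-\varepsilon^2\delta\,p(w/W).\tag{11}$$

The function $\Phi(Z,\cdot)$ is $\varepsilon$-strongly convex, so it has a unique minimizer $\tau(Z)$ on $[0,1]$. By (10), for each fixed $\tau$ the map $\nabla_Z\Phi(\cdot,\tau)$ is globally Lipschitz, with constant at most

$$\max\{(1+\varepsilon)/r,\ 2\varepsilon\}\le1+C\varepsilon.\tag{12}$$

**Smoothness for large $z$.** Let $N=32/\varepsilon$. By (6), concavity in $y$, and (7),

$$P_0(z)\ge-f(0,y)\ge-f(0,0)-\langle\nabla_yf(0,0),y\rangle\ge-\tfrac12-\|y\|.$$

The two penalty terms in $f_1$ contribute to $Q$ at least

$$\tfrac\varepsilon2\big[(\|x\|-1)_+^2+(\|y\|-1)_+^2\big]\ge\tfrac\varepsilon2(\|z\|-2)_+^2.$$

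For $\|z\|\ge N$ this is at least $\frac\varepsilon8\|z\|^2\ge4\|z\|$, so $Q(z)\ge2\|z\|\ge64/\varepsilon$. Since $p\le\frac32$, equation (11) gives $\partial_\tau\Phi(Z,0)\ge64\varepsilon-3\varepsilon>0$. Thus $\tilde f=\Phi(\cdot,0)$ on $\{\|z\|>N\}$, where (12) applies.

**Smoothness for moderate $z$.** Consider the convex region $\{\|z\|<2N\}$, with $h$ and $w$ unrestricted. There $\|\zeta\|\le3N$. On the ball of radius $3N$ we have $\|\nabla f_1\|\le C/\varepsilon$, and $Q$ is $(C/\varepsilon)$-Lipschitz. Using $W\ge1$, we obtain two bounds on this region.

- By (11), $\partial_\tau\Phi$ is $C\varepsilon$-Lipschitz in $Z$.
- By (10), $\nabla_Z\Phi$ is $C\varepsilon$-Lipschitz in $\tau$. Here we use $|dr/d\tau|=\varepsilon^2$ and $\|d\zeta/d\tau\|=\varepsilon^2\|x\|/r^2\le C\varepsilon$.

Take $Z,Z'$ in the region, and let $\tau=\tau(Z)$ and $\tau'=\tau(Z')$. Strong convexity and the two optimality conditions yield

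$$\varepsilon|\tau'-\tau|^2\le\big(\partial_\tau\Phi(Z,\tau')-\partial_\tau\Phi(Z',\tau')\big)(\tau'-\tau).$$

Hence $|\tau'-\tau|\le C\|Z'-Z\|$. Moreover,

$$\Phi(Z',\tau')-\Phi(Z,\tau')\le\tilde f(Z')-\tilde f(Z)\le\Phi(Z',\tau)-\Phi(Z,\tau).$$

Both outer expressions equal $\langle\nabla_Z\Phi(Z,\tau),Z'-Z\rangle+O(\|Z'-Z\|^2)$. Therefore $\tilde f$ is differentiable, with

$$\nabla\tilde f(Z)=\nabla_Z\Phi(Z,\tau(Z)).\tag{13}$$

By (12), the second bullet, and the Lipschitz bound on $\tau(\cdot)$, this gradient is $(1+C\varepsilon)$-Lipschitz on the region.

The two open regions cover the whole space. Subdividing a segment into pieces that each lie in one region gives the same Lipschitz bound globally. This proves (i).

**The saddle point.** At $Z_*$ and $\tau=1$ we have $\zeta=z_*$, so $\nabla f_1(\zeta)=0$ and $Q(\zeta)=0$. Also $p(1)=p'(1)=1$ and $p(0)=0$. Hence (10) and (11) both vanish. It follows that $\tau(Z_*)=1$ and $\nabla\tilde f(Z_*)=0$, which proves (ii).

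**The gradient along the run.** Under the conditions of (iii), we have $Q(z)=P_0(z)$ and

$$\partial_\tau\Phi(Z,0)=\varepsilon^2\big(P_0(z)-\delta w/W\big)\ge0.$$

So $\tau(Z)=0$, and (iii) follows from (10) and (13). □

## B Proofs for Section 6

*Proof of Proposition 6.1.* We translate all instances so that $z_*=0$ and $f(0)=0$.

(i) Suppose that $\Gamma_T(\Lambda)$ is unbounded. After rescaling, for each $j$ there is a run on some $f_j\in\mathcal F_\Lambda$ whose starting state has norm $2^{-j}$ and which has a query of norm at least $2^j$. The starting states are square summable, so the direct sum of these runs is a single run on a function in $\mathcal F_\Lambda$. It is unbounded, a contradiction.

(ii) Let $\omega_T$ be the supremum of $\min_{k\le T}G_k$ over runs with $\|s_0\|\le1$. It is finite and nonincreasing in $T$, and the stated inequality follows by rescaling.

Suppose that $\omega_T\not\to0$. Then there are $c>0$ and runs on functions $f_j$, with starting states of norm at most one, such that $G_k\ge c$ for all $k\le j$ in the $j$th run. Fix a free ultrafilter $\mathcal U$ and form the Hilbert ultraproducts of the underlying spaces. Their elements are classes $[z^j]$ of bounded sequences, with norm $\lim_{\mathcal U}\|z^j\|$.

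The $f_j$ are uniformly bounded and uniformly Lipschitz on bounded sets, so $f([z^j])=\lim_{\mathcal U}f_j(z^j)$ is well defined and C-C. The inequality

$$|f_j(z')-f_j(z)-\langle\nabla f_j(z),z'-z\rangle|\le\tfrac\Lambda2\|z'-z\|^2$$

passes to the limit and shows that $\nabla f([z^j])=[\nabla f_j(z^j)]$. Thus $f\in\mathcal F_\Lambda$. By induction, the classes of the queries form a run on $f$. This run has $G_k\ge c$ for every $k$, contradicting (a). □

*Proof of Proposition 6.2.* Let $\mathcal V\subset\mathbb R^T$ consist of the vectors $(P_u(z_q))_{q\le T}$ over all instances in $\mathcal F_L$ with $\|s_0-z_*\|^2+\|u-x_*\|^2\le1$.

Rescaling lengths by $\sqrt t$ multiplies both this vector and the constraint quantity by $t$. Both are additive under direct sums. Hence $\mathcal V$ is convex. By Proposition 5.1, it is disjoint from the open convex set $\mathcal O=\{v:v_q>K_T\text{ for all }q\}$. There is therefore $\lambda\ne0$ with

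$$\sup_{v\in\mathcal V}\langle\lambda,v\rangle\le\inf_{v\in\mathcal O}\langle\lambda,v\rangle.$$

Since the infimum is finite, $\lambda\ge0$. After normalizing $\sum_q\lambda_q=1$, the infimum equals $K_T$. Rescaling gives the claim for all instances. □

*Proof of Proposition 6.3.* Let $\Pi=I-\mathbf 1\pi^\top$. It commutes with $A$, and $\|A^j\Pi\|\le C\rho^j$ for some $\rho\in(0,1)$. For $k\ge k_0$,

$$\Pi\xi_k=A^{k-k_0}\Pi\xi_{k_0}-\sum_{l=k_0}^{k-1}A^{k-1-l}\Pi Bg_l,\qquad x_k^i=\pi^\top\xi_k+(U\Pi\xi_k-Vg_k)_i.$$

The first identity controls $\Pi\xi_k$, and the second then controls $\pi^\top\xi_k$. Treating $\theta_k$ in the same way, we get for every $i$

$$\|s_k\|\le C\Big(\|z_k^i\|+\rho^{k-k_0}\|s_{k_0}\|+\sum_{l=k_0}^k\rho^{k-l}G_l\Big).\tag{14}$$

By Proposition 6.1(i) and smoothness, all $\|z_k^i\|$ and $G_k$ are at most $C\|s_0\|$. So (14) with $k_0=0$ gives $\|s_k\|\le\Gamma'\|s_0\|$. Any state can serve as a starting state, which proves (i). For (ii), take $k_0=T$ in (14) and apply Young's convolution inequality and (i).

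Now run the method on the direct sum of $2T$ copies of $f$, starting from $(s_0,s_1,\dots,s_{2T-1})$. This state has squared norm at most $2T\Gamma'^2\|s_0\|^2$. In round $k$ the state is $(s_k,\dots,s_{k+2T-1})$. For every $k\le T$, this list includes all indices $T\le t<2T$.

For $T\ge T_0$, the reach over rounds $0,\dots,T$ is at least a constant multiple of $T$. Proposition 5.1, with $u=x_*$ in each copy, then gives $k\le T$ and $i$ such that

$$\sum_{t=k}^{k+2T-1}P_{x_*}(z_t^i)\le\frac CT\cdot2T\Gamma'^2\|s_0\|^2.$$

The summands are nonnegative by (6), so (iii) follows. Applying Proposition 6.1(ii) to the same run gives (iv). □

## C Proofs of the Convergence Upper Bounds

### C.1 Convex-concave case

*Proof of Theorem 4.1.* Take $\lambda$ from Proposition 6.2. Concavity and (6) give, for every $x$,

$$f(z_*)-f(x,\bar y)\le\sum_q\lambda_qP_x(z_q)\le K_T\big(\|s_0-z_*\|^2+\|x-x_*\|^2\big).$$

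Exchanging the players and replacing $f$ by $-f$ changes neither $S_T$ nor $\Gamma_T$. So there is also $\lambda'$ with

$$f(\bar x,y)-f(z_*)\le K_T\big(\|s_0-z_*\|^2+\|y-y_*\|^2\big).$$

Adding the two inequalities gives (4) with $C_0=36/\varepsilon^2$. The last assertion is Proposition 6.1(i). □

**Computing the weights.** Suitable weights can be found after the run, as an accuracy certificate in the sense of Nemirovski et al. (2010). Suppose that all starting points equal $z_0$ and that $R\ge\|z_0-z_*\|$. Maximize over probability vectors $\lambda$ the concave function

$$\sum_q\lambda_q\big(f(z_q)+\langle\nabla_xf(z_q),x_0-x_q\rangle\big)-R\,\Big\|\sum_q\lambda_q\nabla_xf(z_q)\Big\|.$$

Its value is a lower bound on $f(x,\bar y)$ for $\|x-x_0\|\le R$. By Proposition 6.2, its maximum is at least $f(z_*)-5K_TR^2$. The weights $\lambda'$ are obtained symmetrically.

For a method as in Proposition 6.3 with $n=1$, the plain average over $T\le t<2T$ already has gap $O(1/T)$. Indeed, $\eta_x\sum_t\nabla_xf(z_t^1)=\pi^\top(\xi_T-\xi_{2T})$. Parts (i) and (iii) then give $\sum_tP_u(z_t^1)\le C(\|s_0-z_*\|^2+\|u-x_*\|^2)$, and the same argument applies to the other player.

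### C.2 Strongly-convex-strongly-concave case

*Proof of Theorem 4.2.* The effective stepsizes are positive, by assumption under (b) and by the observation in Section D under (a). So Proposition 6.3 applies. Translate so that $z_*=0$. All sums below are over $T\le t<2T$.

Part (iii) and (6) give an index $i$ with

$$\sum\|z_t^i\|^2\le C\kappa\|s_0\|^2.\tag{15}$$

Under (a), part (iv) bounds $\sum G_t^2$. Under (b), we use $G_t^2\le L^2\sum_j\|z_t^j\|^2$. When $n=2$, the sums $\sum\|z_t^2\|^2$ and $\sum\|z_t^1\|^2$ differ by $\|x_{2T}\|^2-\|x_T\|^2$, whose absolute value is at most $C\|s_0\|^2$. So (15) gives $\sum G_t^2\le C\kappa\|s_0\|^2$ for both $n=1$ and $n=2$.

In either case, part (ii) yields

$$\min_{T\le t<2T}\|s_t\|^2\le C\Big(\frac\kappa T+\omega_T^2\Big)\|s_0\|^2,$$

where $\omega_T=0$ under (b). Neither $C$ nor $\omega_T$ depends on $\mu$, and $\kappa\ge1$. We can thus choose $C_2$, independent of $\mu$, such that $T=\lceil C_2\kappa\rceil\ge T_0$ makes the right side at most $\|s_0\|^2/(2\Gamma')^2$.

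Part (i) then gives $\|s_{2T}\|\le\frac12\|s_0\|$. Applying this to each successive block of $2T$ rounds, we obtain

$$\|s_k\|\le\Gamma'\,2^{-\lfloor k/(2T)\rfloor}\|s_0\|,$$

which implies (5). □

### C.3 The corollaries

*Proof of Corollary 4.4.* Let $L'=(L+\Lambda)/2$. Apply Theorem 4.1 to an $L'$-smooth $\mu$-SC-SC function, with all starting points equal to $z_0$. For $\bar z=(\bar x,\bar y)$,

$$\tfrac\mu2\|\bar z-z_*\|^2\le f(\bar x,y_*)-f(x_*,\bar y)\le\frac CT\|z_0-z_*\|^2.$$

So $O(L/\mu)$ queries divide the distance to $z_*$ by four. This proves the first claim.

The second claim follows from the recursive regularization of Allen-Zhu (2018), adapted to minimax problems by Chen & Luo (2024). We include the argument. Fix $J$, let $\mu_j=2^{j-J-1}(L'-L)$ for $0\le j\le J$, and put $R=\|z_0-z_*\|$. Starting from $f_{-1}=f$, $z^*_{-1}=z_*$, and $\hat z_0=z_0$, define

$$f_j=f_{j-1}+\tfrac{\mu_j}2\big(\|x-\hat x_j\|^2-\|y-\hat y_j\|^2\big).$$

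Each $f_j$ is $L'$-smooth and $\mu_j$-SC-SC. Let $z_j^*$ be its saddle point. Using $O(L/\mu_j)$ queries, compute $\hat z_{j+1}$ with $\|\hat z_{j+1}-z_j^*\|\le\frac14\|\hat z_j-z_j^*\|$. The total number of queries is $O(2^J)$.

Monotonicity of $(\nabla_xf_{j-1},-\nabla_yf_{j-1})$ gives $\langle\hat z_j-z_j^*,\,z_j^*-z_{j-1}^*\rangle\ge0$. Both factors therefore have norm at most $\|\hat z_j-z_{j-1}^*\|$, which is at most $4^{-j}R$ by induction. It follows that $\|z_J^*-\hat z_j\|\le2\cdot4^{-j}R$. Since $\nabla f_J(z_J^*)=0$,

$$\|\nabla f(\hat z_{J+1})\|\le L\,4^{-J-1}R+\sum_{j=0}^J2\mu_j4^{-j}R=O(2^{-J}LR).\qquad\square$$

*Proof of Corollary 4.5.* If $\eta<\eta_*(\beta)$, choose $\eta'>\eta$ for which (2) is $L$-bounded. Stepsize $\eta$ on $f$ gives the same run as stepsize $\eta'$ on $(\eta/\eta')f$. So the method is $\Lambda$-bounded with $\Lambda=L\eta'/\eta>L$, and Theorems 4.1 and 4.2(b) apply.

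If $\eta>\eta_*(\beta)$, some run on a function $f\in\mathcal F_L$ is unbounded. The function

$$(1-\tfrac\mu L)f+\tfrac\mu2\big(\|x-x_*\|^2-\|y-y_*\|^2\big)$$

is $L$-smooth and $\mu$-SC-SC, with saddle point $z_*$. For each fixed $k$, its $k$th state converges to that of the unbounded run as $\mu\to0$. Hence (5) would bound that run, which is impossible. □

## D On the Convergence Lower Bounds

*Proof of Theorem 4.3.* By symmetry, assume that the minimum defining $S_T$ is attained by the $x$-player. Let $\sigma=R/(2S_T+2/L)$ and

$$f(x,y)=\begin{cases}\frac L2x^2,&|x|\le\sigma/L,\\[2pt] \sigma|x|-\frac{\sigma^2}{2L},&|x|\ge\sigma/L.\end{cases}$$

Take $z_*=(0,0)$, and let all starting points equal $(R,0)$. By induction on $q\le T$, every query sees the slope $\sigma$ and satisfies

$$x_q=R-\sigma\sum_ja_{qj}\ge R-\sigma S_T=\frac R2+\frac\sigma L.$$

The same bound holds for $\bar x$. Therefore $f(\bar x,y_*)-f(x_*,\bar y)\ge\sigma R/2$, as claimed. □

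The same example shows that condition (a) forces positive effective stepsizes. If $\eta_x\le0$, then $S=\sup_q\sum_ja_{qj}$ is finite. Using $S$ in place of $S_T$ gives a run in which every query has gradient norm $\sigma$, contradicting (a). The case $\eta_y\le0$ is symmetric.

Finally, the order $1/T$ in (4) is optimal among first-order methods. For a biaffine $f$, the maximum of $f(\bar x,y)-f(x,\bar y)$ over $\|z-z_*\|\le R$ equals $R\|\nabla f(\bar x,\bar y)\|$. Yoon & Ryu (2021) construct $L$-smooth biaffine problems with initial distance $R$ on which this gradient norm is $\Omega(LR/T)$ after $T$ queries.
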